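\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\runin}[1]{\vspace{4pt}\noindent\textbf{#1}}

\title{Linear convergence with linear memory\\ in high-accuracy feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
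\maketitle

\begin{abstract}
We show that the \emph{feasibility problem} can be solved with optimal memory and optimal dependence on the accuracy at the same time, provided that the separation oracle is \emph{time-consistent}: it gives the same answer when it is queried twice at the same point. For a convex subset of the unit ball of $\R^d$ that contains an $\epsilon$-ball, our deterministic algorithm uses $O(d\ln\frac1\epsilon)$ bits and $d^{O(d^3)}\ln\frac1\epsilon$ queries. The best previous bound with this memory, in the same model, was $O_d(\ln^d\frac1\epsilon)$. It is due to Blanchard, Zhang and Jaillet, who asked whether the power $d$ is necessary. Yu and Blanchard recently proved that a power $\widetilde\Omega(d^{1/8})$ is necessary when the oracle may change its answers. Our result shows that this power is caused entirely by those changes. Linear convergence holds along the whole memory range: for $p\le d^{1/3}$, $O(\frac{d^2}{p}\ln\frac1\epsilon)$ bits and $d^{O(p^2)}\ln\frac1\epsilon$ queries suffice. We also obtain $(\ln\frac1\epsilon)^{o(d)}$ queries with optimal memory for every $\epsilon\le e^{-d}$.
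\end{abstract}

\section{Introduction}

In the \emph{feasibility problem}, an algorithm must find a point of an unknown convex set $Q$ that lies in the unit ball of $\R^d$ and contains a ball of radius $\epsilon$. Its only access to $Q$ is a separation oracle. This is the standard oracle formulation of convex programming \cite{GLS88,NY83}. It contains non-smooth convex minimization as a special case, but it offers no function values with which to measure progress.

For $\epsilon\le 1/\sqrt d$ the optimal number of queries is $\Theta(d\ln\frac1\epsilon)$ \cite{NY83}. Cutting-plane methods attain it \cite{Lev65,Vai96}, and can be run with $O(d^2\ln\frac1\epsilon)$ bits \cite{BZJ23a}. Gradient descent needs only $O(d\ln\frac1\epsilon)$ bits, which is the size of a solution, but it makes $O(1/\epsilon^2)$ queries. Woodworth and Srebro \cite{WS19} asked what can be achieved between these two extremes.

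\runin{Tradeoffs for medium accuracies.}
Most answers so far are negative. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} showed that low memory costs a polynomial factor in $d$, already for convex minimization. This was strengthened in \cite{BZJ23b,CP23,MNS26}. For the feasibility problem with $\epsilon\ge e^{-d^{o(1)}}$, Blanchard \cite{Bla24} showed that linear memory essentially forces the query complexity of gradient descent. His oracles depend on time.

\runin{The high-accuracy regime.}
For much smaller $\epsilon$ there are better algorithms. For each $p\in[d]$ and $\epsilon\le1/\sqrt d$, the recursive cutting-plane method of Blanchard, Zhang and Jaillet \cite[Theorem 3.2]{BZJ23a} is deterministic and uses
\begin{equation}\label{eq:bzj}
O\Big(\frac{d^2}{p}\ln\frac1\epsilon\Big)\text{ bits}\qquad\text{and}\qquad O\Big(\Big(C\frac dp\ln\frac1\epsilon\Big)^p\Big)\text{ queries},
\end{equation}
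where $C$ is a universal constant. With optimal memory ($p=d$) the rate is $\ln^d\frac1\epsilon$, and they left open whether this is necessary. Yu and Blanchard \cite[Theorem 1]{YB26} then proved a lower bound of the same shape. For large $d$ and $\epsilon\le e^{-d}$, an algorithm with fewer than $\frac{d^2}p\log\frac1\epsilon$ bits needs $(d\ln\frac1\epsilon)^{\widetilde\Omega(p^{1/8})}$ queries, where $\widetilde\Omega$ hides powers of $\log d$. Together these results suggest that saving memory must raise the power of $\ln\frac1\epsilon$.

The two bounds concern different oracles, however. The upper bound \eqref{eq:bzj} assumes a \emph{time-consistent} oracle, that is, one that behaves like a function of the query. Any oracle given by a deterministic subroutine without state is of this kind. The oracle of \cite{YB26} may answer the same query differently at different times. The following question therefore remained open.
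\begin{center}
\textit{With a time-consistent oracle, can a linear-memory algorithm converge linearly?}
\end{center}

\runin{Our contribution.}
We show that it can.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\epsilon\le1/\sqrt d$. There are deterministic algorithms that solve the feasibility problem with accuracy $\epsilon$, for every time-consistent separation oracle, using
\begin{enumerate}[label=(\roman*),noitemsep]
\item $O(d\ln\frac1\epsilon)$ bits of memory and $d^{O(d^3)}\ln\frac1\epsilon$ queries;
\item $O(\frac{d^2}p\ln\frac1\epsilon)$ bits of memory and $d^{O(p^2)}\ln\frac1\epsilon$ queries, for any integer $1\le p\le d^{1/3}$.
\end{enumerate}
All hidden constants are universal.
\end{theorem}

Part (i) answers the question of \cite{BZJ23a}: the power of $\ln\frac1\epsilon$ can be lowered from $d$ to $1$, which is optimal even with unlimited memory. By part (ii), any constant fraction of the memory of a cutting-plane method is enough for $\poly(d)\ln\frac1\epsilon$ queries. In particular, the lower bound of \cite{YB26} cannot be extended to the model in which \eqref{eq:bzj} was proved. Combining it with Theorem~\ref{thm:main} and \cite{NY83} separates the two models.

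\begin{corollary}
Let $d$ and the constant $C$ be sufficiently large. With $Cd\ln\frac1\epsilon$ bits of memory, the query complexity of the feasibility problem as $\epsilon\to0$ is $\Theta_d(\ln\frac1\epsilon)$ for time-consistent oracles, and at least $(\ln\frac1\epsilon)^{\widetilde\Omega(d^{1/8})}$ for general oracles.
\end{corollary}

We do not claim that the dependence on $d$ is optimal. Part (ii) improves on \eqref{eq:bzj} for $p\ge2$ once $\ln\frac1\epsilon\ge d^{C'p}$, and part (i) once $\ln\frac1\epsilon\ge d^{C'd^2}$, for a constant $C'$. Applying part (i) to small blocks of coordinates gives an improvement in the entire high-accuracy regime.

\begin{theorem}\label{thm:all}
Let $d$ be sufficiently large and $\lambda:=\ln\frac1\epsilon\ge d$. There is a deterministic algorithm that solves the feasibility problem for every time-consistent oracle with $O(d\lambda)$ bits of memory and
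\[
\lambda^{O\left(1+d\,(\ln\ln\lambda/\ln\lambda)^{1/3}\right)}=\lambda^{o(d)}\quad\text{queries.}
\]
\end{theorem}

For instance, at $\lambda=d\ln^{0.7}d$ this is $\epsilon^{-o(1)}$, whereas \eqref{eq:bzj} with $p=d$ is worse than gradient descent. So the regime in which gradient descent is far from optimal starts before the threshold $\epsilon=e^{-\Theta(d\ln d)}$ of \cite{BZJ23a,YB26}. Appendix~\ref{app:related} lists the origins of the tools we use.

\runin{Problem setup.}
The set $Q\subseteq B_d(0,1)$ is convex and contains a ball $B_d(x^\star,\epsilon)$, where $\epsilon$ is known. On a query $x\in B_d(0,1)$ the oracle returns \texttt{Success} if $x\in Q$. Otherwise it returns a vector $v$ with $v^\top(y-x)<0$ for all $y\in Q$. It is \emph{time-consistent} if equal queries receive equal answers. Its answer to a new query may be random and may depend on the history.

We use the memory model of \cite{MSSV22,YB26}. An $M$-bit algorithm has a state in $\{0,1\}^M$. The next query is a function of the state, and the next state is a function of the state and the answer. Computation between two queries is unrestricted.

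\runin{Organization.}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:main} defines the algorithm and states the steps of its analysis. Section~\ref{sec:proofs} proves these steps and both theorems.

\section{Technical overview}\label{sec:overview}

We describe the linear-memory case. Let $L\approx\log\frac1\epsilon$ and $\tau=L/d$, so that the memory budget is $O(dL)=O(d^2\tau)$. A cutting-plane method can keep its search region as a parallelepiped bounded by $d$ cuts. These take $d^2L$ bits. With a time-consistent oracle we may store the point at which a cut was obtained, and query it again whenever the cut is needed. This saves nothing by itself, because the point is as long as the cut. We need to obtain useful cuts at points that take only $O(d\tau)$ bits.

\runin{A naive construction.}
Suppose the method wants a cut through a point $c$. Round $c$ to $2\tau$ bits per coordinate and query there. If the region has width at least $2^{-\tau}$ in the direction of the answer, the cut is almost as good as one through $c$. Call this a \emph{hit}. Otherwise we have a \emph{miss}, and its answer is a direction in which the region is thin. We then stretch space by a factor $2^\tau$ in this direction, much as the hard instances of \cite{YB26} do, and do all later rounding in the stretched space. To remember the stretch we keep the point of the miss.

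\runin{Failure of the naive construction.}
A miss multiplies volumes by $2^\tau$. Volumes can grow by a factor $2^{O(dL)}$ in total, so there may be about $d^2$ misses. Each costs $d\tau$ bits, and we are back at $d^2L$ bits.

\runin{An adjusted construction with probes.}
After a miss, we round \emph{the same point} $c$ again. The new rounding refines the old one only in the stretched direction, so it costs only $O(\tau)$ further bits. A run of at most $d$ such attempts is called a \emph{probe}. It costs $O(d\tau)$ bits in total and has two possible outcomes.
\begin{itemize}[noitemsep]
\item All $d$ attempts miss. We append the probe to a permanent list, the \emph{trunk}. It multiplies volumes by $2^{d\tau}=2^L$, so this happens $O(d)$ times.
\item Some attempt hits. The probe becomes a \emph{twig}. Its stretches are not used by later probes, and it is kept only as long as its last cut is one of the $d$ current cuts.
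\end{itemize}
Thus $O(d)$ probes are stored at any time, whatever the oracle does, and they fit in $O(dL)$ bits.

\runin{Reading a stored point.}
To rebuild a stored point we need the cuts that precede it. These need their own points, and so on. The recursion has depth $O(d^2)$, which does not depend on $\epsilon$. This is the reason for linear convergence, but two difficulties remain.

First, we cannot afford one vector on each level of the recursion. We round to nested rectangular lattices and rebuild each point from its least significant digits upward. While the $i$-th point waits for the $j$-th cut, only about $(i-j)\tau$ of its digits are in memory. These amounts telescope along the recursion.

Second, the arithmetic on each level must fit in $O(\tau)$ bits, which is less than one number. Working bit by bit would cost $\poly(L)$ recursive calls per level and ruin the rate. We work instead with words of $L/d^2$ bits, so that each number has $\poly(d)$ words.

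\runin{Notations.}
We write $\log$ for the base-$2$ logarithm, $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$ and $\|u\|_H=(u^\top Hu)^{1/2}$. The standard basis is $e_1,\dots,e_d$. A number \emph{has $B$ bits} if it is a multiple of $2^{-B}$ of absolute value at most $2^B$.

\section{Proof of the main result}\label{sec:main}

We work with the following discrete version of the problem.

\begin{definition}[Cut maps and cells]
Let $L$ be a positive integer. A \emph{cut map} is any function $g:\R^d\to\Z^d\setminus\{0\}$ with $\|g(x)\|_\infty\le2^L$. A \emph{cell} is a translate of $[-2^{-L},2^{-L}]^d$ contained in $[-1,1]^d$. A cell $K$ \emph{survives} the query $x$ if $g(x)^\top(y-x)\le0$ for all $y\in K$.
\end{definition}

\begin{proposition}\label{prop:core}
There is a universal constant $C_0$ with the following property. Let $d\ge2$ and $L\ge C_0d^4$. Let either $p=d$ and $F=d^{O(d^3)}$, or $p\le d^{1/3}$ and $F=d^{O(p^2)}$. There is a deterministic algorithm with $O(d^2L/p)$ bits of memory that, for every cut map, makes at most $FL$ queries, such that no cell survives all of them. The entries of its queries have $O(L)$ bits.
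\end{proposition}

\subsection{Construction of the algorithm}

Increasing $L$ only strengthens the proposition, so we assume that $pd^2$ divides $L$. Set
\[
\tau=L/p,\qquad \rho=2^{-2\tau},\qquad m=\lceil d/p\rceil,\qquad w=L/d^2 .
\]
Let $\kappa$ be the least power of two that is at least $256d^2$. Let $\delta$ be the largest power of two that is at most $1/(2000d^3)$. Note that $\tau\ge C_0d^3$.

The algorithm has a \emph{guard}. It stops if an instruction is undefined, or if it is about to exceed one of the bounds on memory, queries or bit lengths stated below. The resource bounds of Proposition~\ref{prop:core} thus hold by definition. For the rest of the analysis we \textbf{assume that some cell $K$ survives all queries}, and we derive a contradiction. The algorithm does not know $K$.

\runin{Slabs and frames.}
A \emph{slab} is a pair $(a,x)$ such that $|a^\top(y-x)|\le1$ for all $y\in K$. The pairs $(e_k,0)$ are the \emph{coordinate slabs}. Since $K$ is a cell,
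\begin{equation}\label{eq:slabnorm}
\|a\|_1\le2^L\qquad\text{for every slab }(a,x).
\end{equation}
A \emph{frame} is a list of $d$ slabs $(a_k,x_k)$ such that the matrix $A$ with rows $a_k^\top$ is invertible. It defines an affine map $\phi$ and a norm $|\cdot|_A$ by
\[
\phi(y)=\big(a_k^\top(y-x_k)\big)_{k\in[d]},\qquad |a|_A=\|A^{-\top}a\|_1 .
\]
Then $\phi(K)\subseteq[-1,1]^d$ and $|a^\top(y-y')|\le|a|_A\,\|\phi(y)-\phi(y')\|_\infty$ for all $y,y'$. If a slab $(a,x)$ has $|a|_A\ge2d$, then $|(A^{-\top}a)_k|\ge2$ for some $k$. To \emph{swap in} $(a,x)$ means to put it in place of the $k$-th slab of the frame, for the first such $k$.

\runin{Lattices.}
For a symmetric matrix $H\succeq I$, write $H=R^\top DR$ with $R$ unit upper triangular and $D=\mathrm{diag}(D_1,\dots,D_d)$. For $k'\ge k$, let $\Delta_{k,k'}(H)$ be the minor of $H$ with rows $1,\dots,k$ and columns $1,\dots,k-1,k'$, and let $\Delta_{0,0}=1$. Gaussian elimination gives
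\begin{equation}\label{eq:minors}
D_k=\Delta_{k,k}/\Delta_{k-1,k-1},\qquad R_{k,k'}=\Delta_{k,k'}/\Delta_{k,k}.
\end{equation}
We attach to $H$ the rectangular lattice
\[
\Lambda(H)=\prod_{k=1}^d2^{-\ell_k(H)}\Z,\qquad\text{where }\ \ell_k(H)=\lceil\tfrac12\log D_k\rceil .
\]
For $r\in\R^d$ and $\sigma>0$, the vector $u=\Red(r;H,\sigma)$ is defined by Babai's nearest-plane rule \cite{Bab86}. For $k=d,d-1,\dots,1$, put
\begin{equation}\label{eq:red}
s_k=\sigma2^{-\ell_k(H)},\qquad t_k=-\sum_{k'>k}R_{k,k'}u_{k'},\qquad u_k=r_k+s_k\Big\lfloor\frac{t_k-r_k}{s_k}+\frac12\Big\rfloor .
\end{equation}
The \emph{residue} of a vector modulo $\sigma\Lambda(H)$ is its representative in $\prod_k[0,s_k)$.

\runin{Chains.}
A \emph{link} is a pair $(a,x)$ where $a$ is a power of two times $g(x)$. A \emph{probe} is a list of at most $p$ links. The \emph{trunk} is a list of probes with exactly $p$ links each. It is initially empty and only grows at its end. A \emph{chain} consists of the trunk as it was at some time, followed by at most one further probe. We number the links of a chain $(a^1,x^1),(a^2,x^2),\dots$ and put
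\[
x^0=0,\qquad H_i=I+\sum_{1\le j<i}a^j(a^j)^\top\quad(i\ge0).
\]
For $0\le j<i$, let $\sigma_{i,j}=\kappa\rho$ if links $i$ and $j$ lie in the same probe, and $\sigma_{i,j}=\kappa$ otherwise. In particular $\sigma_{i,0}=\kappa$.

The following routine returns a cut that passes close to a given point $c$.

\begin{algo}[$\Cut(c)$]\label{alg:cut}\
\begin{enumerate}[noitemsep]
\item Let $n$ be the number of links of the trunk. Start a new probe after the trunk.
\item For $i=n+1,\dots,n+p$:
\begin{enumerate}[noitemsep]
\item Query $x^i=c+\Red(-c;H_i,\rho)$, which lies in $\rho\Lambda(H_i)$.
\item Let $a^i=2^{\omega_i}g(x^i)$, with $\omega_i\in\Z$ chosen so that $2^{\tau-1}<\|a^i\|_{H_i^{-1}}\le2^\tau$.
\item If $|a^i|_A>1/8$, return the link $(a^i,x^i)$. The current probe is called its \emph{twig}. It is not added to the trunk.
\end{enumerate}
\item Append the probe to the trunk and go to step 1.
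\end{enumerate}
\end{algo}

The main algorithm improves the frame by running a low-precision center-of-gravity method in the coordinates $\phi$.

\begin{algo}[Main algorithm]\label{alg:main}
Start with the frame of coordinate slabs. Perform $dL+1$ \emph{rounds}, each as follows.
\begin{enumerate}[noitemsep]
\item If a coordinate slab or a link of the trunk has $|a|_A\ge2d$, swap it in and end the round.
\item Otherwise set $Z=[-2,2]^d$ and repeat:
\begin{enumerate}[noitemsep]
\item Let $z$ be the centroid of $Z$, and $\tilde z$ a nearest point of $\delta\Z^d$. Let $c$ be a point of $\delta2^{-L}\Z^d$ nearest to $\phi^{-1}(\tilde z)$.
\item Let $(a,x)=\Cut(c)$, and multiply $a$ by a power of two so that $1\le|a|_A<2$. Let $h$ be a point of $\delta^2\Z^d$ nearest to $A^{-\top}a$.
\item If $|h^\top(z'-z)|\le\frac1{8d}$ for all $z'\in Z$, swap in $(2^{\lceil\log2d\rceil}a,\,x)$ and end the round.
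\item Otherwise replace $Z$ by $\{z'\in Z:h^\top z'\le\gamma\}$, where $\gamma$ is the least multiple of $\delta$ that is at least $h^\top z+10\delta$.
\end{enumerate}
\end{enumerate}
\end{algo}

\runin{What is stored.}
The matrices $A$ and $H_i$ are never stored. A probe is stored as the \emph{records} of its links, together with the number $n$ of trunk links that precede it. The record of link $i$ contains:
\begin{itemize}[noitemsep]
\item the integers $\omega_i$ and $\ell_1(H_i),\dots,\ell_d(H_i)$;
\item the residue of $x^i$ modulo $\sigma_{i,i-1}\Lambda(H_{(i-m)^+})$;
\item if $p=d$, numbers $\beta_{i,k}$ for $k\in[d]$, with $O(w)$ significant binary digits, such that $|1-\beta_{i,k}\Delta_{k,k}(H_i)|\le2^{-w}$.
\end{itemize}
A slab $(a_k,x_k)$ of the frame is stored as the number $a_k^\top x_k$ and its origin. The origin is a coordinate, a position in the trunk, or a twig together with a scaling exponent. A twig is erased as soon as neither the frame nor the current iteration uses it.

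To \emph{read} link $i$ of a chain means to compute $x^i$ from the records and to query it again, which yields $a^i$. This is where time-consistency is used.

\subsection{General proof strategy}

We first analyze the geometry, treating all vectors as known. The lattices have the following properties.

\begin{lemma}[Rounding and decoding]\label{lem:lattice}
Let $H\succeq I$ and $u=\Red(r;H,\sigma)$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $u\in r+\sigma\Lambda(H)$ and $\|u\|_H\le\sigma\sqrt d$.
\item If $u^\star\in r+\sigma\Lambda(H)$ and $\|u^\star\|_H\le\sigma/8$, then $u=u^\star$. This remains true if each $t_k$ in \eqref{eq:red} is computed with an error of at most $s_k/4$.
\item If $H'\succeq H$, then $\ell_k(H')\ge\ell_k(H)$ for all $k$, and $\sum_k(\ell_k(H')-\ell_k(H))\le\frac12\log\frac{\det H'}{\det H}+d$.
\end{enumerate}
\end{lemma}

The next lemma says that $\Cut$ finds nearly central cuts while the trunk stays short.

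\begin{lemma}[Probes]\label{lem:probe}
The following hold throughout the run.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The link returned by $\Cut(c)$ satisfies $|a^\top(x-c)|\le\delta|a|_A$. Every link that is not returned is a slab.
\item The trunk has fewer than $2d$ probes. Hence a chain has at most $2d$ probes and $2dp$ links.
\item In every chain, $\|x^i-x^j\|_{H_j}\le\sigma_{i,j}/8$ for all $0\le j<i$.
\item The entries of $c$, $x^i$, $a^i$, $H_i$ and $A$ have $O(L)$ bits, and $|\omega_i|,\ell_k(H_i)=O(L)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rounds]\label{lem:round}
Every round ends after $O(d\log d)$ calls to $\Cut$, by swapping in a slab with $|a|_A\ge2d$. At most $dL$ such swaps are possible.
\end{lemma}

We then turn to memory. The key fact is that a point of a chain is determined by an earlier point and a short residue.

\begin{lemma}[Residues]\label{lem:residue}
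In a chain, let $0\le j'\le j<i$, and let $r$ be the residue of $x^i$ modulo $\sigma_{i,j}\Lambda(H_{j'})$. Then
\begin{equation}\label{eq:decode}
x^i=x^j+\Red(r-x^j;H_{j'},\sigma_{i,j}).
\end{equation}
The residue $r$ consists of at most $2(i-j')\tau$ binary digits of $x^i$ if $i$ and $j$ lie in the same probe, and of at most $2(i-j')\tau+2d\tau$ otherwise. Consequently a probe is stored in $O(d\tau)$ bits.
\end{lemma}

\begin{lemma}[Cost outside reads]\label{lem:cost}
Apart from the workspace of a read, Algorithm~\ref{alg:main} needs $O(d^2L/p)$ bits. Each round makes $\poly(d)$ reads and $\poly(d)$ other queries.
\end{lemma}

Finally, the number of queries in a read does not depend on $L$.

\begin{proposition}[Cost of a read]\label{prop:read}
Any link of a stored chain can be read with $O(d^2L/p)$ bits of workspace. This takes $d^{O(p^2)}$ queries if $p\le d^{1/3}$, and $d^{O(d^3)}$ queries if $p=d$.
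\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Suppose that a cell survives all queries. By Lemmas~\ref{lem:probe}, \ref{lem:round} and~\ref{lem:cost} and Proposition~\ref{prop:read}, the guard never stops the algorithm. It therefore completes $dL+1$ rounds, which contradicts Lemma~\ref{lem:round}.
\end{proof}

\section{Missing proofs for Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Validity of the construction}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
We have $\|u\|_H^2=\sum_kD_k(Ru)_k^2$ and $(Ru)_k=u_k-t_k$. Also $2^{\ell_k-1}<\sqrt{D_k}\le2^{\ell_k}$. Part (a) follows from $|u_k-t_k|\le s_k/2$.

For (b), suppose that $u_{k'}=u^\star_{k'}$ for all $k'>k$. Then $|u^\star_k-t_k|=|(Ru^\star)_k|\le\sigma/(8\sqrt{D_k})<s_k/4$. So $u_k^\star$ is the unique point of $r_k+s_k\Z$ nearest to any number within $s_k/4$ of $t_k$.

For (c), note that $D_k=\min\{\|u\|_H^2:u_k=1,\ u_{k'}=0\text{ for }k'>k\}$. This is monotone in $H$. The second claim follows from $\prod_kD_k=\det H$.
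\end{proof}

Lemmas~\ref{lem:probe} and~\ref{lem:round} are proved together by induction on time, so we may assume that the current frame consists of slabs. By \eqref{eq:slabnorm}, the point $c$ of step 2(a) of Algorithm~\ref{alg:main} then satisfies
\begin{equation}\label{eq:c}
\|\phi(c)-z\|_\infty\le\delta,\qquad\text{and hence}\qquad\|\phi(c)-\phi(y)\|_\infty\le4\quad\text{for all }y\in K .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
(a) Lemma~\ref{lem:lattice}(a) gives
\begin{equation}\label{eq:near}
\|x^i-c\|_{H_i}\le\rho\sqrt d,\qquad\text{so}\qquad|(a^i)^\top(x^i-c)|\le2^\tau\rho\sqrt d=2^{-\tau}\sqrt d\le\delta/8 .
\end{equation}
If the link is returned, then $|a^i|_A>1/8$ and the first claim follows. Otherwise \eqref{eq:c} gives $|(a^i)^\top(y-c)|\le1/2$ for $y\in K$. Together with \eqref{eq:near}, this shows that the link is a slab.

(b) For $i\ge1$, the matrix determinant lemma gives
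\begin{equation}\label{eq:det}
4^{\tau-1}\le\frac{\det H_{i+1}}{\det H_i}=1+\|a^i\|_{H_i^{-1}}^2\le4^{\tau+1}.
\end{equation}
Suppose the trunk has $n$ links. They are slabs, so $H_{n+1}\preceq(1+n4^L)I$ by \eqref{eq:slabnorm}. Hence $4^{(\tau-1)n}\le(1+n4^L)^d$. For $n=2dp$ this reads $4^{2L-2p}\le1+2dp\,4^L$, which is false because $L\ge C_0d^4$.

(c) Fix $y\in K$ and consider the moment when link $i$ is created. The matrix $H_i$ is a sum of at most $d+2dp\le3d^2$ terms $aa^\top$, one for each coordinate slab and each earlier link of the chain. Each of these has $|a|_A<2d$. For the coordinate slabs and the links created before the current round, this was checked in step 1 of Algorithm~\ref{alg:main}. The other links were not returned, so they have $|a|_A\le1/8$. By \eqref{eq:c},
\begin{equation}\label{eq:bounded}
\|c-y\|_{H_i}\le\sqrt3\,d\cdot8d\le14d^2,\qquad\text{so}\qquad\|x^i-y\|_{H_i}\le15d^2 .
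\end{equation}
The last bound also holds for $i=0$. Since $H_j\preceq H_i$, we get $\|x^i-x^j\|_{H_j}\le30d^2\le\kappa/8$. If $i$ and $j$ lie in the same probe, they were built from the same $c$. Then \eqref{eq:near} gives $\|x^i-x^j\|_{H_j}\le2\rho\sqrt d\le\kappa\rho/8$.

(d) The links before link $i$ are slabs, so $I\preceq H_i\preceq(1+2d^24^L)I$. This gives $0\le\ell_k(H_i)=O(L)$. As $1\le\|g(x^i)\|_2\le\sqrt d\,2^L$, it also gives $|\omega_i|=O(L)$, which settles $a^i$ and $H_i$. The points $c\in\delta2^{-L}\Z^d$ and $x^i\in\rho\Lambda(H_i)$ are bounded by \eqref{eq:bounded}. Finally, during step 2 of Algorithm~\ref{alg:main} every vector $a$ satisfies $2^{-L}\|a\|_1\le|a|_A\le2d\|a\|_1$, by \eqref{eq:slabnorm} and step 1. So the scaling exponent in step 2(b) has absolute value $O(L)$, which settles $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If the round ends in step 1, the first claim follows from Lemma~\ref{lem:probe}(a). Consider an iteration of step 2. Let $y\in K$ and $\|z'-\phi(y)\|_\infty\le\delta$. We have $\|h-A^{-\top}a\|_1\le\delta$, $|a|_A<2$ and $a^\top(y-c)=(A^{-\top}a)^\top(\phi(y)-\phi(c))$. By \eqref{eq:c} and Lemma~\ref{lem:probe}(a),
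\begin{equation}\label{eq:ten}
|h^\top(z'-z)-a^\top(y-x)|\le\delta\|z'-z\|_\infty+2\delta|a|_A+|a^\top(x-c)|\le10\delta .
\end{equation}
Since $K$ survives, $a^\top(y-x)\le0$. So step 2(d) never removes such a point $z'$, and $Z$ always contains $\phi(K)+[-\delta,\delta]^d$.

Suppose the test in step 2(c) succeeds. Then \eqref{eq:ten} with $z'=\phi(y)$ gives $|a^\top(y-x)|\le\frac1{8d}+10\delta\le\frac1{4d}$ for all $y\in K$. As $2d\le2^{\lceil\log2d\rceil}<4d$, the pair swapped in is a slab, and its vector has $|\cdot|_A\ge2d$.

Suppose the test fails, and let $Z'$ be the new body. We use two classical facts about the centroid $z$ of a convex body $Z$. First, $Z-z\subseteq-d(Z-z)$ \cite{BF34}. Second, a halfspace with $z$ on its boundary contains at most a fraction $1-1/e$ of the volume of $Z$ \cite{Gru60}. The first fact gives a point $v\in Z$ with $h^\top(v-z)\le-1/(8d^2)$. On $Z'$ we have $h^\top(z'-z)\le11\delta$. Let $\theta=88d^2\delta\le1/(20d)$. The map $z'\mapsto(1-\theta)z'+\theta v$ then sends $Z'$ into $\{z'\in Z:h^\top(z'-z)\le0\}$. By the second fact,
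\[
\vol(Z')\le(1-\theta)^{-d}(1-1/e)\vol(Z)\le\tfrac34\vol(Z).
\]
The volume starts at $4^d$ and stays above $(2\delta)^d$. So there are $O(d\log d)$ iterations.

A swap multiplies $|\det A|$ by $|(A^{-\top}a)_k|\ge2$. Initially $\det A=1$, and $\phi(K)\subseteq[-1,1]^d$ forces $|\det A|\le2^{dL}$. So at most $dL$ swaps are possible.
\end{proof}

\subsection{Size of the stored data}

\begin{proof}[Proof of Lemma~\ref{lem:residue}]
The vector $x^i-x^j$ lies in $r-x^j+\sigma_{i,j}\Lambda(H_{j'})$. Its $H_{j'}$-norm is at most $\sigma_{i,j}/8$, by Lemma~\ref{lem:probe}(c) and $H_{j'}\preceq H_j$. So \eqref{eq:decode} follows from Lemma~\ref{lem:lattice}(b).

Write $x^i_k$ in binary, using two's complement. It is a multiple of $\rho2^{-\ell_k(H_i)}$, and $r_k$ consists of its digits of weight less than $\sigma_{i,j}2^{-\ell_k(H_{j'})}$. By Lemma~\ref{lem:lattice}(c) and \eqref{eq:det}, the total number of these digits is
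\[
d\log\frac{\sigma_{i,j}}\rho+\sum_k\big(\ell_k(H_i)-\ell_k(H_{j'})\big)\le d\log\frac{\sigma_{i,j}}{\kappa\rho}+d\log\kappa+(i-j')(\tau+1)+d .
\]
The first term on the right is $0$ if $i$ and $j$ lie in the same probe, and $2d\tau$ otherwise. The other terms sum to at most $2(i-j')\tau$, since $\tau\ge C_0d^3$.

In a record, $j=i-1$ and $i-j'\le m$. Only the first link of a probe pays the term $2d\tau$. The integers in a record take $O(d\log L)=O(\tau)$ bits. When $p=d$, the numbers $\beta_{i,k}$ take $O(dw)=O(\tau)$ bits. So a probe takes $O(pm\tau+d\tau)=O(d\tau)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The stored probes are those of the trunk, at most $d$ twigs for the frame, and the current probe. They take $O(d^2\tau)=O(d^2L/p)$ bits. The body $Z$ is given by $O(d\log d)$ inequalities of $O(d\log d)$ bits each. The remaining data of the frame, the counters and a constant number of vectors take $O(dL)$ bits.

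An entry of $A$ or $H_i$ is obtained with $\poly(d)$ reads. The algorithm uses these matrices only to compute $|a|_A$, $\|g(x^i)\|^2_{H_i^{-1}}$, the numbers $\Delta_{k,k}$, $D_k$ and $t_k$, and single entries of $A^{-\top}a$ and $\phi^{-1}(\tilde z)$. By Cramer's rule and \eqref{eq:minors}, each of these is a fraction whose denominator is one determinant. Its numerator is a sum of at most $d$ determinants, possibly in absolute value or multiplied by numbers with $O(L)$ bits. All these determinants have order at most $d$ and entries with $O(L)$ bits.

By Lemma~\ref{lem:det} in the appendix, each fraction is computed exactly with $O(dL)$ bits and $\poly(d)$ reads. It is then rounded or compared, and erased. Finally, a round creates $\poly(d)$ links, by Lemmas~\ref{lem:probe}(b) and~\ref{lem:round}.
\end{proof}

\subsection{Reading a link: Proof of Proposition~\ref{prop:read}}

\runin{The case $p\le d^{1/3}$.}
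To read link $i$, compute $x^1,\dots,x^i$ in turn, keeping only the latest point. The point $x^j$ is obtained from $x^{j-1}$ and its record by \eqref{eq:decode}, with the matrix $H_{(j-m)^+}$. This matrix involves only links of index less than $i-m$. As in the proof of Lemma~\ref{lem:cost}, the whole computation takes $O(dL)$ bits and $\poly(d)$ recursive reads of such links.

The recursion therefore has depth at most $1+2dp/m\le1+2p^2$. It makes $d^{O(p^2)}$ queries and uses $O(p^2dL)$ bits. This is $O(d^2L/p)$ because $p^3\le d$.

\runin{The case $p=d$.}
Now $m=1$, $\tau=L/d$ and $w=\tau/d$. Fix the link $i$ to be read. For $0\le j<i$, let $r^j$ be the residue of $x^i$ modulo $\sigma_{i,j}\Lambda(H_j)$. The residue $r^{i-1}$ is in the record. The read goes through \emph{stages} $j=i-1,i-2,\dots,1$. Stage $j$ computes $r^{j-1}$ from $r^j$ and then discards its working copy of $r^j$. At the end, $x^i=\Red(r^0;I,\kappa)$ is computed without any query, and is then queried.

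\runin{One stage.}
The residue $r^{j-1}$ consists of binary digits of $x^i$, at positions that are known from the records. By \eqref{eq:decode},
\[
x^i=x^j+\Red(r^j-x^j;H_j,\sigma_{i,j}).
\]
We express each entry of the right-hand side as a circuit. Its gates are sums of $\poly(d)$ terms, products of two terms, and floors. Its inputs are the entries of $x^j$ and $a^1,\dots,a^{j-1}$, and numbers that are available in memory: the entries of $r^j$, the numbers $\beta_{j,k}$ and signed powers of two.
\begin{itemize}
\item The entries of $H_j$ have depth $O(1)$. By Laplace expansion, the minors $\Delta_{k,k'}(H_j)$ have depth $O(d)$.
\item With $\Delta=\Delta_{k,k}(H_j)$ and $\beta=\beta_{j,k}$, we replace $1/\Delta$ by
\[
\beta\prod_{\nu=0}^{J-1}\big(1+(1-\beta\Delta)^{2^\nu}\big)=\frac{1-(1-\beta\Delta)^{2^J}}{\Delta}.
\]
This adds depth $O(J)$. By \eqref{eq:minors}, it changes $t_k$ by at most $2^{-w2^J}|t_k|$. We have $|t_k|\le|x^i_k-x^j_k|+s_k\le2\kappa$ and $s_k\ge2^{-O(L)}$. So for some $2^J=O(d^2)$ the error is at most $s_k/4$. By Lemma~\ref{lem:lattice}(b), the result is unchanged.
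\item Each of the $d$ steps of \eqref{eq:red} then adds depth $O(1)$.
\end{itemize}
The circuit has depth $O(d)$, and all of its values have $O(d^3L)=O(d^5w)$ bits. Its shape does not depend on the oracle, so it is not stored.

By Lemma~\ref{lem:words}, any word of $w$ digits of an entry of $x^i$ can be computed with $O(dw)=O(\tau)$ bits and $d^{O(d)}$ requests for words of the inputs. A request for a word of $x^j$ or $a^1,\dots,a^{j-1}$ is served by a recursive read of a link of index at most $j$. Only the requested word is kept. We compute the $\poly(d)$ words of $x^i$ one at a time, and retain only the digits that belong to $r^{j-1}$.

\runin{Number of queries.}
A read has fewer than $2d^2$ stages, so it makes $d^{O(d)}$ recursive reads, all of earlier links. The recursion has depth at most $2d^2$. The total is $d^{O(d^3)}$ queries.

\runin{Memory.}
At any moment the unfinished reads concern links $i_1>i_2>\dots>i_s$ of one chain. The innermost read uses $O(dL)$ bits. For $t<s$, the read of $i_t$ is in some stage $j$ with $i_{t+1}\le j<i_t$. It holds $r^j$, part of $r^{j-1}$, and $O(\tau)$ further bits. By Lemma~\ref{lem:residue} this is
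\[
O\big((i_t-i_{t+1})\,\tau\big)
\]
bits, plus a surcharge of at most $4d\tau$ bits if $j-1$ lies outside the probe of $i_t$.

The first terms telescope to $O(i_1\tau)=O(d^2\tau)$. If the read of $i_t$ pays the surcharge, then $j$, and hence $i_{t+1}$, is at most the first index of its probe. So at most two unfinished reads in each probe pay it. There are at most $2d$ probes, so the surcharges also sum to $O(d^2\tau)$. As $d^2\tau=dL$, the proposition follows. \qed

\subsection{Putting things together}\label{sec:together}

For $x\in[-1,1]^d\setminus Q$, define a unit vector $v(x)$ as follows. If $\|x\|_2\le1$, it is the normalized answer of the oracle. Otherwise it is $x/\|x\|_2$. Since $B_d(x^\star,\epsilon)\subseteq Q\subseteq B_d(0,1)$, in both cases
\begin{equation}\label{eq:margin}
v(x)^\top(x^\star-x)\le-\epsilon .
\end{equation}
By time-consistency, the answers given during a run agree with a fixed function. Our algorithms are deterministic, so we may treat $v$ as fixed. They stop as soon as the oracle returns \texttt{Success}.

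\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=d$ for part (i). Let $L=\lceil\log(3d/\epsilon)\rceil$, which is $O(\ln\frac1\epsilon)$. If $L<C_0d^4$, then \eqref{eq:bzj} already gives $d^{O(p)}$ queries with the required memory. So assume $L\ge C_0d^4$.

For $x\in[-1,1]^d\setminus Q$, let $g(x)$ be a point of $\Z^d$ nearest to $2^Lv(x)$. For $x\notin[-1,1]^d$, let $g(x)=\mathrm{sign}(x_k)e_k$ for the first $k$ with $|x_k|>1$. On $Q$ let $g=e_1$. Run the algorithm of Proposition~\ref{prop:core} on this cut map.

The cell $K$ centered at $x^\star$ survives every query outside $[-1,1]^d$. For $x\in[-1,1]^d\setminus Q$ and $y\in K$, \eqref{eq:margin} gives
\[
2^{-L}g(x)^\top(y-x)\le-\epsilon+\sqrt d\,2^{-L}+2d\,2^{-L}\le0 .
\]
So $K$ survives every query outside $Q$. By Proposition~\ref{prop:core}, some query lies in $Q$.
\end{proof}

\begin{remark}[Few changes are harmless]
Suppose that at most $s$ times the oracle answers a query differently from its previous answer to the same query. Restart the algorithm whenever it stops or reaches its resource bounds. Among $s+1$ runs, one sees consistent answers and succeeds. So Theorem~\ref{thm:main} still holds, with $s+1$ times as many queries.
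\end{remark}

\subsection{The whole high-accuracy regime: Proof of Theorem~\ref{thm:all}}

We use the block recursion of \cite{BZJ23a}, with our algorithm inside each block. This recursion needs a dual certificate from each block, which we extract first.

\begin{lemma}[Certificates]\label{lem:cert}
Let $b\ge2$, $L\ge C_0b^8$ and $\eta=2b2^{-L}$. Let $f:[-1,1]^b\to[-1,1]^b\cap2^{-L}\Z^b$ be any function. There is a deterministic algorithm that uses $O(bL)$ bits and $(b^{b^3}L)^{O(1)}$ evaluations of $f$, and lists at most $b+2$ pairs $(\alpha_t,u_t)$, one at a time. The $u_t$ are points at which it has evaluated $f$, the $\alpha_t\ge0$ sum to $1$, and
\begin{equation}\label{eq:cert}
\sum_t\alpha_tf(u_t)^\top(u-u_t)\ge-\eta\qquad\text{for all }u\in[-1,1]^b .
\end{equation}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:core} in dimension $b$, with $p=b$, to the map $2^Lf$, extended outside the cube as in Section~\ref{sec:together}. If we meet a point with $f(u)=0$, we output $(1,u)$. Otherwise let $u_1,u_2,\dots$ be the queries inside the cube, and $f_t=f(u_t)$. There are at most $T=b^{O(b^3)}L$ of them. The pair $(u_t,f_t)$ can be regenerated from the index $t$ by running the algorithm again. The system
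\begin{equation}\label{eq:system}
f_t^\top(u-u_t)\le-\eta\qquad(t=1,2,\dots)
\end{equation}
has no solution in the cube, because a cell containing a solution would survive all queries.

\emph{A small infeasible subsystem.} We use Clarkson's reweighting method \cite{Cla95}. Keep a list of points of the cube, initially empty. Each is stored as the indices of $b$ hyperplanes that meet there, taken from \eqref{eq:system} or from the facets of the cube. A constraint that is violated by $\nu$ points of the list has weight $2^\nu$.

In each iteration, sample $O(b^2\log b)$ constraints according to their weights. Try all $b$-tuples of hyperplanes to find a vertex of the polytope that the sample cuts out of the cube. If there is none, the sample is infeasible and we stop. Otherwise take the first vertex found. Add it to the list if the constraints it violates carry at most a fraction $\frac1{3(b+1)}$ of the weight. Halfspaces have VC dimension $O(b)$, so by the $\varepsilon$-net theorem \cite{HW87} each iteration stops or adds a point with probability at least $1/2$.

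By Helly's theorem, some set of at most $b+1$ constraints has no solution in the cube. Every point of the list violates one of them. If the list has $n$ points, the total weight therefore lies between $2^{n/(b+1)}$ and $Te^{n/(3(b+1))}$. Hence $n=O(b\log T)$.

The system \eqref{eq:system} is described by $S=O(TbL)$ bits. After $O(S)$ iterations, the probability of not having stopped is below $2^{-S}$. So one fixed choice of the random numbers works for all infeasible systems of this size. We build this choice into the algorithm, as in \cite{Adl78}.

\emph{The weights.} By the minimax theorem, there are convex weights $\alpha$ on the infeasible sample that satisfy \eqref{eq:cert}. That is, the following $b+2$ independent equations have a nonnegative solution $(\alpha,\mu^+,\mu^-,\zeta)$:
\[
\sum_t\alpha_t=1,\qquad\sum_t\alpha_tf_t=\mu^+-\mu^-,\qquad\sum_t\alpha_tf_t^\top u_t+\sum_{k=1}^b(\mu^+_k+\mu^-_k)+\zeta=\eta .
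\]
We find a basic nonnegative solution by trying all $b^{O(b)}$ bases. Each $\alpha_t$ is then a ratio of two determinants.

\emph{Resources.} Every test above reduces to signs of determinants of order at most $b+2$, which Lemma~\ref{lem:det} computes with $O(bL)$ bits. The weights of the constraints are recomputed from the list when needed. All indices and counters take $O(b^2\log^2T)=O(bL)$ bits. The number of evaluations of $f$ is $b^{O(b)}\poly(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let
\[
L=\lceil\log(16d^2/\epsilon)\rceil,\qquad b=\min\big\{d,\lfloor(\log L/\log\log L)^{1/3}\rfloor\big\},\qquad B=\lceil d/b\rceil .
\]
For large $d$ we have $b\ge2$, $L\ge C_0b^8$ and $b^{b^3}\le L$. Add dummy coordinates, on which $x^\star$ and $v$ vanish, to obtain $B$ blocks of $b$ coordinates. Note that $Bb\le2d$. Let $y^\star_j$ be the last $B-j$ blocks of $x^\star$.

For $0\le j\le B$ we define a function $G_j$ from $[-1,1]^{(B-j)b}$ to itself, whose entries are multiples of $2^{-L}$. Let $G_0$ be $v$ rounded to this grid, and $0$ on $Q$. To define $G_j(y)$, apply Lemma~\ref{lem:cert} to the function $f$ that sends $u$ to the first block of $G_{j-1}(u,y)$. Then take $\sum_t\alpha_tG_{j-1}(u_t,y)$, drop its first block, and round each entry with error at most $2^{-L}$. The procedure is deterministic, so $G_j$ is again a fixed function.

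The algorithm runs this procedure for $j=B$, where $y$ is empty. Suppose that no query succeeds. We claim that at each point where $G_j$ is evaluated,
\[
G_j(y)^\top(y_j^\star-y)\le-\epsilon+(2d+6dj)\,2^{-L}.
\]
For $j=0$ this follows from \eqref{eq:margin}. For $j\ge1$, average the inequality for $G_{j-1}$ at the points $(u_t,y)$ with the weights $\alpha_t$. By \eqref{eq:cert}, the first block contributes at least $-\eta\ge-2d2^{-L}$ to the left-hand side. Rounding changes the contribution of the other blocks by at most $4d2^{-L}$. This proves the claim. For $j=B\le d$ the left-hand side is $0$ and the right-hand side is negative. So some query succeeds.

Each call to $G_j$ asks for only one block of its value, and the blocks of its argument are held by the callers. So each of the $B$ levels uses $O(bL)$ bits, which is $O(dL)$ in total. Each call makes $(b^{b^3}L)^{O(1)}=L^{O(1)}$ calls to the level below. The number of queries is $L^{O(B)}$, which is the stated bound since $L=\Theta(\lambda)$.
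\end{proof}

\subsection*{Statement on the use of AI}
The results, proofs and text of this paper were produced by an AI system.

\appendix

\section{Other related work and open questions}\label{app:related}

\paragraph{Origins of the tools.}
Querying again instead of storing is the basic device of \cite{BZJ23a}, where it is applied to blocks of coordinates. Measuring precision in a repeatedly stretched space was suggested by the hard instances of \cite{YB26}. Their discussion of a naive construction also shows how one well-chosen stored point can help a learner. Describing a point by a lattice coset, to be decoded from side information, is the idea of nested lattice codes \cite{ZSE02}. Swaps that double a determinant are familiar from barycentric spanners \cite{AK08}. Lemma~\ref{lem:words} is a word-level form of the classical simulation of circuit depth by space \cite{Bor77}, and division by a geometric series is standard \cite{BCH86}. The new ingredients are the probes, whose storage is paid for by volume, and the order of decoding that makes the memory of the recursion telescope.

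\paragraph{Open questions.}
For time-consistent oracles, what remains is the dependence on $d$. Some loss is unavoidable: with $d^{2-\delta}\ln\frac1\epsilon$ bits, deterministic algorithms need $\widetilde\Omega(d^{1+\delta}\ln\frac1\epsilon)$ queries \cite[Theorem 3.3]{BZJ23a}. We do not know whether $d^{O(p)}\ln\frac1\epsilon$ queries suffice with $O(\frac{d^2}p\ln\frac1\epsilon)$ bits, or whether the factor must be exponential in $d$ with linear memory.

\section{Helper results}

\begin{lemma}[Determinants]\label{lem:det}
Let $d\ge2$ and $L\ge d^2$. Consider a square matrix of order at most $d+2$ whose entries have $O(L)$ bits and can be requested one at a time. Its determinant can be computed exactly with $O(d^4)$ requests, holding $O(dL)$ bits between requests.
\end{lemma}

\begin{proof}
Scale the entries to integers. The determinant then has absolute value at most $2^{O(dL)}$. For each of the first $O(d^2)$ primes, take its least power $q$ that exceeds $2^{L/d}$. These moduli are pairwise coprime and have $O(L/d)$ bits. With enough primes, their product exceeds twice the bound on the determinant.

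For each $q$ in turn, read the whole matrix modulo $q$, which takes $O(dL)$ bits, and compute its determinant modulo $q$. Merge the result into a running residue by the Chinese remainder theorem. The running residue has $O(dL)$ bits.
\end{proof}

Represent a number $v$ that has $Nw$ bits by the integer $2^{Nw}v$, written in two's complement in base $2^w$. Its digits, numbered from $0$, are the \emph{words} of $v$. All words of index at least $2N+1$ are equal, so only the indices up to $2N+1$ need to be requested.

\begin{lemma}[Evaluation by words]\label{lem:words}
Let $N\ge2$ and $w\ge\log N$. Consider a fixed circuit of depth $D$ whose gates are sums of at most $N$ terms, products of two terms, and floors. Suppose that all inputs and all gate values have $Nw$ bits. Then any word of the output can be computed with $N^{O(D)}$ requests for words of the inputs, holding $O(Dw)$ bits between requests.
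\end{lemma}

\begin{proof}
We show that word $t\le2N+1$ of a gate can be computed with $O(w)$ bits and $O(N^2)$ requests for words of its arguments.

For a sum, add the columns $0,1,\dots,t$ in turn, keeping only the carry. For a product, the desired word is digit $t+N$ of the product of the two representing integers. Compute the columns $0,1,\dots,t+N$ of the schoolbook multiplication in turn, again keeping only the carry. Both computations are valid for negative numbers, because they are exact modulo a power of $2^w$. The column sums, carries and counters have $O(w+\log N)=O(w)$ bits. For a floor, the words of index less than $N$ are zero and the others are those of the argument.

Now serve the requests recursively. The recursion has depth $D$, and the current gate is identified by its path from the output, at $O(\log N)$ bits per level.
\end{proof}

\end{document}
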